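# On the Approximability of Sparsemax and Other Regularized Argmax Rules by Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a regularized argmax over $K$ alternatives can be imitated by adding noise to the scores and taking the hard argmax. On the positive side, every separable regularizer is within total variation distance $0.2823\ldots$ of an independent perturbation, for all $K$ and all scores. On the negative side, this constant is exact in the limit $K\to\infty$ for sparsemax and for every entmax or Tsallis rule other than softmax, even if the noise is arbitrarily correlated. More generally, with $m$ adaptive argmax calls and any $f$-divergence, the optimal limiting error equals the divergence between the uniform law on $[0,1]$ and the closest scale mixture of Gamma($m$) laws. For sparsemax, accuracy $\delta$ takes $\Theta(\min\{K,\delta^{-2}\})$ calls.

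## 1 Introduction

It has long been known that softmax is the law of an argmax under Gumbel noise [23]. This identity connects the two standard ways of turning scores into a distribution. *Regularization* produces softmax, sparsemax [17], entmax [5, 21] and the Tsallis rules used in adversarial bandits [3, 24]. *Perturbation* needs only a maximization routine, and it underlies perturb-and-MAP sampling [20] and differentiable perturbed optimizers [4].

Every sufficiently regular perturbation has an equivalent regularizer [1, 8], but the converse is false. Using the sign conditions of discrete choice theory [18], Hofbauer and Sandholm [8] ruled out an exact perturbation for the log-barrier when $K\ge4$. Kim and Tewari [10] did the same for Tsallis entropies with $\alpha\in(0,1)$. Recent work [25] treats the sparse range and shows that 1.5-entmax has an exact perturbation on four alternatives but not on five. Separable regularizers do have a noise representation if the coupling of the noise may depend on the scores [13, 19], but that coupling is not available before the scores are known.

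These results concern exact equality, and they leave the quantitative problem open. A violated sign condition does not say whether the best perturbation misses sparsemax by $10^{-3}$ or by almost $1$. It also does not say which noise is best, or how much further argmax calls would help. To our knowledge, no matching bounds were known for any rule that lacks an exact perturbation.

In this paper, we solve the problem in two steps. First, we give a sampler for every separable regularizer and every budget of $m$ calls. Its error is at most a constant $d_m$ that depends on neither $K$ nor the regularizer, with $d_1=0.2823\ldots$ and $d_m=\Theta(m^{-1/2})$. For the entmax family, its noise is one of the three extreme value distributions.

Second, we prove that *no sampler improves on $d_m$ for large $K$*. This holds for every sparse separable regularizer that treats the alternatives symmetrically, and more generally whenever its link function has a lighter or heavier tail than the exponential. In particular, the limiting error of $\alpha$-entmax is zero at $\alpha=1$ and is the largest possible value $d_m$ at every other $\alpha$.

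Three of our tools are classical. They are the Poisson process view of perturbed maxima [16], the fact that minima over random subsets act as exponential observations of a rate [6], and the log-uniform prior for a scale parameter [22].

## 2 Problem Setup

Let $x\in\mathbb R^K$ be the scores of $K$ items, and let $\Delta_K$ be the simplex. A regularizer $\Omega$ defines the rule $p(x)=\arg\max_{p\in\Delta_K}\langle p,x\rangle-\Omega(p)$. Suppose that $\Omega(p)=\sum_i\omega_i(p_i)$, with each $\omega_i$ strictly convex and continuously differentiable on $(0,1]$. The optimality conditions then give the following form, in which $\psi_i$ extends the inverse of $\omega_i'$.

**Definition 1 (Separable rule).** A *link* is a continuous nondecreasing map $\psi:\mathbb R\to[0,\infty]$ with $\psi(-\infty)=0$ and $\psi(\infty)=\infty$. The separable rule with links $\psi_1,\dots,\psi_K$ is
$$p_i(x)=\psi_i(x_i-\tau),\qquad\text{where }\tau\text{ solves }\ \sum_i\psi_i(x_i-\tau)=1 .$$

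By monotonicity, all solutions $\tau$ give the same vector. For $\alpha\in\mathbb R$, the $\alpha$-entmax or Tsallis rule uses one common link. With $r=1/|\alpha-1|$, it is
$$\psi(u)=(u/r)_+^{\,r}\quad(\alpha>1),\qquad \psi(u)=e^u\quad(\alpha=1),\qquad \psi(u)=(-u/r)_+^{-r}\quad(\alpha<1).$$
Sparsemax is $\alpha=2$, and the log-barrier is $\alpha=0$.

**Definition 2 ($m$-call sampler).** A *call* with perturbation $z\in\mathbb R^K$ returns $i=\arg\max_j(x_j+z_j)$ and the score $x_i$. Ties go to the smallest index. An *$m$-call sampler* is a randomized algorithm that accesses $x$ only through $m$ adaptively chosen calls and then outputs an item. We write $\pi(x)$ for the law of its output.

A perturbed argmax with any joint noise law is a one-call sampler. An estimator of $p(x)$ with values in $\Delta_K$ becomes a sampler by drawing from its output, so our lower bounds also bound the bias of such estimators.

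Let $D$ be an $f$-divergence, such as total variation (TV) or Kullback–Leibler divergence (KL). We use three standard properties: data processing, joint convexity, and joint lower semicontinuity under weak convergence on a compact interval [2, 14]. The quantity of interest is
$$\mathrm{Err}^D_m(K)=\inf_{m\text{-call samplers}}\ \sup_{x\in\mathbb R^K}D\big(p(x)\,\|\,\pi(x)\big).$$
The sampler may depend on $K$ and on the rule.

Let $\mathcal U$ be the uniform law on $[0,1]$, and let $G$ be a sum of $m$ independent standard exponentials. Let $\mathcal G_m$ be the set of laws of $AG$, where $A\in(0,\infty)$ is a random variable independent of $G$. Define
$$d^D_m=\inf_{\nu\in\mathcal G_m}D(\mathcal U\,\|\,\nu).$$
We drop the superscript $D$ for total variation.

## 3 Approximation by Perturbations

In this section we construct the sampler and evaluate its error.

### 3.1 A Poisson Sampler

Write $\psi^{\leftarrow}(v)=\min\{u:\psi(u)\ge v\}$ for $v>0$.

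> **Algorithm 1: Poisson perturbation with $m$ calls**
>
> **Input:** the law of a scale $A>0$.
>
> Draw $A$. For each item $i$, draw an independent unit-rate Poisson process $\Gamma_{i,1}<\Gamma_{i,2}<\cdots$, and set $n_i=1$.
>
> **For** $k=1$ **to** $m$: make a call with $z_i=-\psi_i^{\leftarrow}(A\,\Gamma_{i,n_i})$, receive the item $I_k$, and increase $n_{I_k}$ by one.
>
> **Output** $I_m$.

**Theorem 1 (Upper bound, Proof in Appendix A.1).** *Let $\nu$ be the law of $AG$. For every separable rule, every $K$ and every $x$, Algorithm 1 satisfies $D(p(x)\|\pi(x))\le D(\mathcal U\|\nu)$. Hence $\mathrm{Err}^D_m(K)\le d^D_m$.*

To see the idea, lower the threshold $\tau$ continuously and call the total mass $s=\sum_i\psi_i(x_i-\tau)$ its *level*. At each level, new mass is shared among the items in some proportions $q(s)$. The regularized rule draws from $q(s)$ at a uniform level in $[0,1]$. Algorithm 1 draws from the same $q(s)$ at the level $AG$.

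### 3.2 The Value of the Constant

Let $\lambda_*\approx1.6946$ solve $\log\lambda=\lambda^2e^{-\lambda}$.

**Theorem 2 (Explicit constants, Proof in Appendix A.2).** *We have*
$$d_1=1-\frac{1+\log\lambda_*}{\lambda_*}+e^{-\lambda_*}=0.2823\ldots,\qquad d_1^{\mathrm{KL}}=1-\log 2,$$
*attained by $A=1/\lambda_*$ and $A=1/2$ respectively. For every $m\ge1$,*
$$\frac{2}{25\sqrt m}\le d_m\le\frac1{\sqrt{2\pi m}} .$$

**Extreme value perturbations.** With $m=1$ and $A=1/\lambda$, Algorithm 1 is an ordinary perturbed argmax. Its noise is independent across items, with distribution function $\exp(-\lambda\psi_i(-z))$. Table 1 lists the resulting laws. For $\alpha=1/2$ we obtain Fréchet noise of shape 2, which is known to give the optimal order of regret in adversarial bandits [9].

*Table 1: One-call approximation of the entmax family. The last column follows from Theorem 3, except for softmax, which is exact.*

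| Rule | $\alpha$ | Noise in Algorithm 1 | $\lim_K\mathrm{Err}_1(K)$ |
|---|---|---|---|
| Log-barrier | $0$ | Fréchet, shape 1 | $0.2823\ldots$ |
| Tsallis | $1/2$ | Fréchet, shape 2 | $0.2823\ldots$ |
| Softmax | $1$ | Gumbel | $0$ |
| 1.5-entmax | $3/2$ | Reversed Weibull, shape 2 | $0.2823\ldots$ |
| Sparsemax | $2$ | Negated exponential | $0.2823\ldots$ |

## 4 Barriers

In this section we show that correlation and adaptivity cannot improve Theorem 1. All items now share one link $\psi$.

### 4.1 Barrier Against All Samplers: Random Masks

**Definition 3 (Light and heavy links).** Let $u_0=\inf\{u:\psi(u)>0\}\in[-\infty,\infty)$. The link is *light* if $\psi(u-t)/\psi(u)\to0$ as $u\downarrow u_0$, for every $t>0$. It is *heavy* if this ratio tends to $1$ for every $t>0$.

A link that vanishes somewhere is light, so all sparse rules are covered. Entmax is light for $\alpha>1$ and heavy for $\alpha<1$.

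**Theorem 3 (Exact limiting error, Proof in Appendix A.3).** *If $\psi$ is light or heavy, then for every $m\ge1$ and every $f$-divergence $D$,*
$$\lim_{K\to\infty}\mathrm{Err}^D_m(K)=d^D_m .$$
*For $\alpha$-entmax with $\alpha\ne1$, there is a constant $C_\alpha$ such that, for all $m\ge1$ and $K\ge2$,*
$$d_m-C_\alpha(\log K)^{-1/3}\le\mathrm{Err}_m(K)\le d_m .$$

The hard input keeps each item of a known score vector at an unknown rate and masks the others. The scores are so widely separated that the identity of an item reveals its level. Each call gives at most one exponential observation of the rate. Under a log-uniform prior on the rate, the level of the output is therefore close in law to a member of $\mathcal G_m$.

**Random utility models.** The argument only varies which items are available, so it also applies to choice from menus. Fix the scores, and apply the rule to each nonempty subset of the items. This is an additive perturbed utility model in the sense of [7]. A *random utility model* draws a ranking independently of the menu and chooses the first available item. The class includes all mixtures of logit models [15].

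**Corollary 4 (Proof in Appendix A.3).** *Let $\psi$ be light or heavy, and measure the distance between two choice models by their largest total variation over menus. The supremum, over $K$ and the scores, of the distance from the rule to the class of random utility models equals $d_1$.*

### 4.2 Sparsemax in Every Dimension

The rate of convergence in Theorem 3 is slow. For sparsemax, the correct order already holds when $K$ is a constant multiple of $m$.

**Theorem 5 (Call complexity of sparsemax, Proof in Appendix A.4).** *For all $K\ge2$ and $0<\delta<1/2$, the least number of calls needed to sample sparsemax within total variation $\delta$ on every input is $\Theta(\min\{K,\delta^{-2}\})$.*

### 4.3 The Role of the Assumptions

Exponential tails do escape the barrier.

**Theorem 6 (Exponential tails, Proof in Appendix A.5).** *Suppose that on $\{\psi\le1\}$ the link is positive and continuously differentiable, with $0<h_1\le\psi'/\psi\le h_2<\infty$. Then $\sup_K\mathrm{Err}_1(K)<d_1$.*

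Theorems 3 and 6 give a dichotomy. Suppose that $\psi'$ is continuous and positive on $\{0<\psi\le1\}$, and that the hazard rate $\psi'/\psi$ has a limit in $[0,\infty]$ at $u_0$. Then $\mathrm{Err}_1(K)\to d_1$ if and only if that limit is $0$ or $\infty$.

Separability, in turn, is needed for a dimension-free upper bound.

**Theorem 7 (Non-separable regularizers, Proof in Appendix A.6).** *If $n$ divides $K$, there is a strongly convex regularizer with $\mathrm{Err}_m(K)\ge1-1/n-mn/K$ for every $m$.*

## 5 Conclusion

We found the exact worst-case cost of replacing a separable regularizer by $m$ perturbed maximizations. Every sparse rule with a common link, and every Tsallis rule except softmax, pays this cost in the limit of many alternatives. Our results do not give the exact error at finite $K$, or its exact limit for general links with exponential tails.

## A Proofs

### A.1 Proof of Theorem 1

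Fix $x$ and let $s(\tau)=\sum_i\psi_i(x_i-\tau)$. On the interval $\{s<\infty\}$, define atomless measures $\mu_i$ by $\mu_i[\tau,\infty)=\psi_i(x_i-\tau)$.

For $y>0$, continuity gives $\{s\le y\}=[\tau_y,\infty)$ with $s(\tau_y)=y$. So the image of $\sum_i\mu_i$ under $s$ is Lebesgue measure on $(0,\infty)$. The image of $\mu_i$ therefore has a density $q_i$, and $q(s)\in\Delta_K$ almost everywhere. Taking $y=1$ gives
$$p(x)=\int q(s)\,\mathcal U(ds).\tag{1}$$

Condition on $A$, and put $Y_{i,n}=x_i-\psi_i^{\leftarrow}(A\Gamma_{i,n})$. We have $Y_{i,n}\ge\tau$ exactly when $\Gamma_{i,n}\le\psi_i(x_i-\tau)/A$. So on $\{s<\infty\}$ the sets $\{Y_{i,n}\}_n$ are independent Poisson processes with mean measures $\mu_i/A$. Together they have infinitely many points there, almost surely distinct. The calls of Algorithm 1 list these points in decreasing order.

By the mapping and marking theorems [11], the levels $s(Y_{i,n})$ form a Poisson process of rate $1/A$ on $(0,\infty)$. Given the levels, a point at level $s$ belongs to item $i$ with probability $q_i(s)$. The $m$-th smallest level is distributed as $AG$. Averaging over $A$ gives
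$$\pi(x)=\int q(s)\,\nu(ds).\tag{2}$$
Data processing for the kernel $q$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Total variation, $m=1$.** Let $a=(\log\lambda_*)/\lambda_*$. The density $\lambda_*e^{-\lambda_*s}$ is below the uniform density exactly on $(a,1]$. Its distance from $\mathcal U$ is thus $1-a-H(\lambda_*)$, where $H(\lambda)=e^{-\lambda a}-e^{-\lambda}$. This is the stated value.

The derivative $H'(\lambda)=e^{-\lambda}-ae^{-\lambda a}$ changes sign once, from positive to negative, and it vanishes at $\lambda_*$. So every mixture $\nu$ of exponential laws has $\nu(a,1]\le H(\lambda_*)$. Since $\mathcal U(a,1]=1-a$, no mixture does better.

**KL, $m=1$.** The density $g_*(s)=2e^{-2s}$ has $\mathrm{KL}(\mathcal U\|g_*)=1-\log2$. For $\lambda>0$, put $v=\lambda/2-1$. Then
$$\int_0^1\frac{\lambda e^{-\lambda s}}{g_*(s)}\,ds=\frac{(\tanh v)/v+\tanh v}{1+\tanh v}\le1,$$
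with value $1$ at $v=0$. For any mixture density $g$, Jensen's inequality now gives
$$\mathrm{KL}(\mathcal U\|g)-\mathrm{KL}(\mathcal U\|g_*)\ge-\log\int_0^1 g/g_*\ge0 .$$

**Upper bound on $d_m$.** For $j<m$, a Gamma($j$) variable is $G$ times an independent Beta($j,m-j$) variable [12]. So $\mathcal G_m$ contains the uniform mixture of the laws of $\mathrm{Gamma}(j)/m$ over $j=1,\dots,m$. Its density is
$$\sum_{j=0}^{m-1}e^{-ms}\frac{(ms)^j}{j!}=\mathrm P(G>ms)\le1 .$$
Its distance from $\mathcal U$ is therefore its mass above $1$, which is
$$\frac{\mathrm E(G-m)_+}{m}=\frac{m^me^{-m}}{m!}\le\frac1{\sqrt{2\pi m}} .$$

**Lower bound on $d_m$.** Any $\nu\in\mathcal G_m$ has density $g(s)=s^{m-1}\mathrm E[A^{-m}e^{-s/A}]/(m-1)!$. Let $h=1/(4\sqrt m)$ and $s\in(1-h,1]$, so that $h^2/s^2\le1/(9m)$. By Cauchy–Schwarz,
$$g(s)^2\le(1-h^2/s^2)^{-(m-1)}g(s-h)g(s+h)\le\tfrac98\,g(s-h)g(s+h).$$
Hence $g(s)\le\frac12g(s-h)+\frac9{16}g(s+h)$. The function
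$$\mathbf 1_{(1-h,1]}-\tfrac12\mathbf 1_{(1-2h,1-h]}-\tfrac9{16}\mathbf 1_{(1,1+h]}$$
thus has mean at most $0$ under $\nu$, and it has mean $h/2$ under $\mathcal U$. Its range has length $25/16$. So $\mathrm{TV}(\mathcal U,\nu)\ge8h/25=2/(25\sqrt m)$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

We first describe what a sampler can learn about a random mask. Fix base scores $y\in\mathbb R^K$. Some items are always kept, some are always masked, and each remaining item is kept independently with probability $\theta\in(0,1)$. The input is $x_i=y_i$ for kept items and $x_i=-M$ for masked items.

In the *ideal run* of a sampler, each call maximizes over the kept items only. If no item is kept, it returns a fixed default answer.

**Lemma 8.** *Fix an $m$-call sampler.*

*(i) The probability that some item is kept and the real and ideal runs differ tends to $0$ as $M\to\infty$. This also holds when $\theta$ is random.*

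*(ii) The output of the ideal run has the law of $\phi(\omega,N_1,\dots,N_m)$, where $\omega$ is the sampler's seed and the $N_k$ are independent geometric variables with success probability $\theta$. The map $\phi$ does not depend on $\theta$.*

*Proof.* The perturbations $z^{(1)},\dots,z^{(m)}$ of the ideal run are finite random vectors that do not depend on $M$. If some item is kept and $M>\|y\|_\infty+2\max_k\|z^{(k)}\|_\infty$, the two runs agree call by call. This proves (i).

For (ii), answer a call by scanning the items in decreasing order of $y_i+z_i$, breaking ties by index, and stop at the first kept item. Reveal the status of a random item only when it is first scanned. The newly revealed statuses can be read in order from a tape of independent Bernoulli($\theta$) bits.

A call stops as soon as it reads a one. So $m$ calls never read past the $m$-th one of the tape. That part of the tape is determined by the $m$ geometric gaps between its ones. ∎

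Next we build scores on which the rule fills groups of items one after another. A *$(J,\beta)$-ladder* consists of scores $u_1,\dots,u_J$ and thresholds $t_1,\dots,t_J\ge0$ such that $w_j:=\psi(u_j)\in(0,\beta]$ and
$$\psi(u_j-t_k)\ge(1-\beta)w_j\quad(j\le k),\qquad\qquad\psi(u_j-t_k)\le\beta w_j\quad(j>k).\tag{3}$$

**Lemma 9.** *A light or heavy link has a $(J,\beta)$-ladder for all $J$ and all $\beta\in(0,1)$. For entmax with $\alpha\neq1$, one can take $w_j\ge b^{2rJ}$ for all $j$, where $b=\min\{\beta^{1/r},\beta/(r+1)\}$.*

*Proof.* For a light link, start from any $u_1$ with $w_1\in(0,\beta]$. Given $u_1,\dots,u_k$, continuity provides a small $t_k>0$ satisfying the first inequality of (3) for all $j\le k$. Then take $u_{k+1}$ so close to $u_0$ that $w_{k+1}\in(0,\beta]$ and the second inequality holds at $t_1,\dots,t_k$.

For a heavy link, work backwards from $t_J=0$ and any $u_J$ with $w_J\le\beta$. Given $u_{k+1},\dots,u_J$, take $t_k$ so large that the second inequality holds for all $j>k$. Then take $u_k$ so negative that $w_k\le\beta$ and the first inequality holds at $t_k,\dots,t_J$.

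For $\alpha>1$, take $u_j=rb^j$ and $t_k=rb^{k+1}$. For $\alpha<1$, take $u_j=-rb^{-2(J-j+1)}$ and $t_k=b|u_k|$. In both cases $b^{2rJ}\le w_j\le b^r\le\beta$. The ratio $\psi(u_j-t_k)/w_j$ is at least $(1-b)^r\ge1-\beta$ for $j\le k$, and at most $b^r\le\beta$ for $j>k$. ∎

**The hard input.** Fix $\epsilon\in(0,1/10]$ and set
$$L=1/\epsilon,\qquad\beta=\epsilon^6e^{-L}/8,\qquad S_0=0,\qquad S_j=e^{\epsilon(j-1)}\ \ (j\ge1),\qquad c_j=S_j-S_{j-1}\ge\epsilon .$$
Let $J$ be the least index with $\epsilon e^{-L}S_J\ge1$. Then $J\le2/\epsilon^2$.

Take a $(J,\beta)$-ladder. Group $j$ consists of $n_j=\lceil c_j/w_j\rceil$ items with base score $u_j$. Let $K_0(\epsilon)=\sum_jn_j$ and $K\ge K_0(\epsilon)$. Items outside the groups are always masked.

Draw $\rho\in[\epsilon e^{-L},\epsilon]$ with $\log\rho$ uniform, and keep each item of the groups independently with probability $\theta=1-e^{-\rho}$. Note that
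$$\rho S_1\le\epsilon,\qquad 1\le\rho S_J\le2e^L .$$

Given an item in group $j$, draw $\Sigma$ uniformly from $(S_{j-1},S_j]$ and put $V=\rho\Sigma$. For an item outside the groups, use $j=1$. Let $P$ and $Q$ be the unconditional laws of $V$ when the item is drawn from $p(x)$ and from $\pi(x)$ respectively. Data processing given $(\rho,x)$, followed by joint convexity, gives
$$D(P\|Q)\le\sup_xD\big(p(x)\|\pi(x)\big).\tag{4}$$

**Lemma 10.** *For all large $M$, $\mathrm{TV}(P,\mathcal U)\le9\epsilon$. Moreover, some item is kept with probability at least $1-\epsilon$.*

*Proof.* Condition on $\rho$. Let $W_j$ be $w_j$ times the number of kept items in group $j$. We have $c_j\le n_jw_j\le(1+\epsilon)c_j$ and $(1-\epsilon)\rho\le\theta\le\rho$. Therefore
$$|\mathrm EW_j-\rho c_j|\le\epsilon\rho c_j,\qquad\mathrm{Var}\,W_j\le w_j\mathrm EW_j\le2\beta\rho c_j .$$
By Cauchy–Schwarz,
$$\mathrm E\sum_j|W_j-\mathrm EW_j|\le\sqrt{2\beta J\rho S_J}\le\epsilon^2 .$$
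So $\sum_j|W_j-\mathrm EW_j|\le\epsilon$ with probability at least $1-\epsilon$. We work on this event.

Let $k$ be the largest index with $\rho S_k\le1-4\epsilon$. Then $1\le k<J$ and $\rho S_k\ge(1-4\epsilon)e^{-\epsilon}\ge1-5\epsilon$. Also
$$\sum_{j\le k}|W_j-\rho c_j|\le2\epsilon,\qquad\sum_{j\le J}W_j\le3e^L .$$
In particular, some item is kept.

Take $M$ so large that $K\psi(-M)<\epsilon$. By (3) and $t_k\ge0$,
$$\sum_i\psi(x_i-t_k)\le(\rho S_k+2\epsilon)+3\beta e^L+K\psi(-M)<1 .$$
The threshold of the rule is therefore below $t_k$. By (3) again, $p(x)$ gives each group $j\le k$ probability at least $(1-\beta)W_j$.

The variable $V$ spreads the probability of group $j$ uniformly over $(\rho S_{j-1},\rho S_j]$. For $j\le k$ this is a subinterval of $[0,1]$ of length $\rho c_j$. So the conditional law of $V$ overlaps $\mathcal U$ in mass at least
$$(1-\beta)\sum_{j\le k}\min\{W_j,\rho c_j\}\ge(1-\beta)(1-7\epsilon)\ge1-8\epsilon .$$
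Averaging, and adding the probability of the excluded event, proves the lemma. ∎

**Lemma 11.** *For every $m$-call sampler there is $\nu\in\mathcal G_m$ such that $\mathrm{TV}(Q,\nu)\le4\epsilon$ for all large $M$.*

*Proof.* By Lemmas 8(i) and 10, passing to the ideal run changes the law of $V$ by at most $2\epsilon$ when $M$ is large.

In Lemma 8(ii), write $N_k=\lceil E_k/\rho\rceil$ with independent standard exponentials $E_k$. Put $G=\sum_kE_k$ and $Y=G/\rho$. The vector $(E_k/G)_k$ is independent of $(G,\rho)$ [12]. Collect this vector, the sampler's seed and the randomness used to draw $\Sigma$ into one variable $\zeta$. Since $E_k/\rho=(E_k/G)Y$, we have $\Sigma=F(\zeta,Y)$ for a positive function $F$. Thus
$$V=G\cdot\frac{F(\zeta,Y)}{Y}.$$

Now replace $Y$ by $Y'=m/\rho$. The factor $F(\zeta,Y')/Y'$ is independent of $G$, so the resulting variable has a law $\nu\in\mathcal G_m$.

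Given $(G,\zeta)$, the variables $\log Y$ and $\log Y'$ are uniform on intervals of length $L$ that differ by a shift of $\log(G/m)$. The replacement therefore changes the law by at most $\mathrm E|\log(G/m)|/L$. The variable $\log(G/m)$ has mean in $(-1,0)$ and variance $\sum_{k\ge m}k^{-2}<2$. So the change is at most $2/L=2\epsilon$. ∎

**Proof of Theorem 3.** The upper bounds are Theorem 1. By (4) and Lemmas 10 and 11,
$$\mathrm{Err}_m(K)\ge d_m-13\epsilon\qquad\text{for all }m\text{ and all }K\ge K_0(\epsilon).$$
This proves the limit for total variation.

For entmax, Lemma 9 gives $K_0(\epsilon)\le J+S_Jb^{-2rJ}$. Since $\log(1/b)=O_\alpha(1/\epsilon)$, we get $\log K_0(\epsilon)\le C'_\alpha\epsilon^{-3}$. Take $\epsilon=(C'_\alpha/\log K)^{1/3}$. If this exceeds $1/10$, then $d_m-13\epsilon<0$ and there is nothing to prove.

For a general $D$, take $K_n\to\infty$ and samplers whose errors converge to $e=\liminf_K\mathrm{Err}^D_m(K)$. Choose $\epsilon_n\to0$ slowly enough that $K_0(\epsilon_n)\le K_n$ for large $n$. We obtain laws $P_n$ and $Q_n$, and laws $\nu_n$ of variables $A_nG$, such that
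$$\mathrm{TV}(P_n,\mathcal U)\to0,\qquad\mathrm{TV}(Q_n,\nu_n)\to0 .$$

Along a subsequence, $A_n$ converges in law on the compact interval $[0,\infty]$ to some $A$. Then $Q_n$ converges weakly to the law $\bar\nu$ of $AG$. By (4) and lower semicontinuity, $D(\mathcal U\|\bar\nu)\le e$.

Finally, apply the kernel that fixes every point of $(0,\infty)$ and replaces $0$ and $\infty$ by a fresh copy of $G$. It fixes $\mathcal U$ and maps $\bar\nu$ into $\mathcal G_m$. Data processing gives $d^D_m\le e$. ∎

**Proof of Corollary 4.** The one-call noise of Algorithm 1 defines a single random ranking, and Theorem 1 applies to each menu. This gives the upper bound.

For the lower bound, use the hard input and let the menu be the set of kept items. Any random ranking is the order of $y+z$ for some random $z$, so a random utility model is the ideal run of a one-call sampler. On the empty menu, let both models output the same default item. Lemmas 10 and 11 then hold with the masked items removed, and the distance is at least $d_1-13\epsilon$. ∎

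### A.4 Proof of Theorem 5

**Upper bound.** The mixture constructed in Appendix A.2 achieves error $\delta$ with $\lceil1/(2\pi\delta^2)\rceil$ calls. Alternatively, the $K$ calls with $z=2e_i$ reveal every item whose score is within $1$ of the maximum. These items determine sparsemax exactly.

**Lower bound.** At least one call is needed, because $\delta<1/2$. Fix $m\ge1$, and put $h=1/(4\sqrt m)$ and $n=160000\,m$. We show that every $m$-call sampler has error greater than $h/200$ if $K\ge2n$. This implies the claim.

Define
$$\theta_-=1-e^h/2,\qquad\theta_0=1/2,\qquad\theta_+=1-e^{-h}/2,\qquad w=1/(n\theta_+).$$
The first group has $n$ items of score $w$, each kept with probability $\theta\in\{\theta_-,\theta_0,\theta_+\}$. The second group has $n$ items of score $0$, which are always kept. All other items are masked.

If $N$ items of the first group are kept and $M\ge1$, sparsemax gives the second group probability
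$$\frac n{n+N}\,(1-Nw)_+ .$$
Let $P(\theta)$ be its expectation. The variable $Nw$ has mean $\theta/\theta_+$ and standard deviation at most $1/\sqrt n=h/100$. Hence
$$\tfrac12(1-\theta/\theta_+)\le P(\theta)\le1-\theta/\theta_++h/200 .$$
Since $h\le1/4$, we have
$$1-\frac{\theta_0}{\theta_+}=\frac{1-e^{-h}}{2-e^{-h}}\ge0.7h,\qquad1-\frac{\theta_-}{\theta_+}\le2\sinh h\le2.1h .$$

Let $Q(\theta)$ be the probability that the ideal run outputs an item of the second group. Suppose the sampler has error at most $h/200$. Letting $M\to\infty$ in Lemma 8(i) gives $|Q(\theta)-P(\theta)|\le h/200$. Thus
$$Q(\theta_0)\ge0.345h,\qquad Q(\theta_-)\le2.11h,\qquad Q(\theta_+)\le0.01h.\tag{5}$$

By Lemma 8(ii), $Q(\theta)=\theta^m\sum_{l\ge0}a_l(1-\theta)^l$, with coefficients $a_l\ge0$ that do not depend on $\theta$. Moreover,
$$(1-\theta_-)(1-\theta_+)=(1-\theta_0)^2,\qquad\frac{\theta_-\theta_+}{\theta_0^2}=1-4(\cosh h-1)\ge1-\frac1{4m}.$$
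Cauchy–Schwarz now gives $Q(\theta_0)^2\le\frac43Q(\theta_-)Q(\theta_+)$, which contradicts (5). ∎

### A.5 Proof of Theorem 6

Values of $\psi$ above $1$ do not affect the rule. We may therefore continue $\psi$ exponentially, so that $h_1\le\psi'/\psi\le h_2$ on all of $\mathbb R$. Let $\kappa=h_2/h_1$.

In the notation of Appendix A.1, put $w_i(s)=\psi(x_i-\tau_s)$. Then $\sum_iw_i(s)=s$, $w_i(1)=p_i$, and
$$q_i(s)=w_i'(s)=\frac{\psi'(x_i-\tau_s)}{\sum_j\psi'(x_j-\tau_s)}\in\Big[\frac{w_i(s)}{\kappa s},\ \frac{\kappa w_i(s)}s\Big].$$
Integrating the upper bound gives $w_i(s)\ge p_is^\kappa$ for $s\le1$. Monotonicity gives $w_i(s)\ge p_i$ for $s\ge1$. With $a=(\log\lambda_*)/\lambda_*$, it follows that $q(s)\ge c\,p$ coordinatewise on $[a,2]$, where $c=a^\kappa/(2\kappa)$.

Let $\nu$ be exponential with rate $\lambda_*$. By (1) and (2),
$$p-\pi=\int q\,d(\mathcal U-\nu)_+-\int q\,d(\nu-\mathcal U)_+ .$$
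Both measures have mass $d_1$. The first is supported on $[a,1]$. The second gives $(1,2]$ mass $e^{-\lambda_*}-e^{-2\lambda_*}>1/10$. So both vectors on the right dominate $cp/10$. Cancelling this common part gives $\mathrm{TV}(p,\pi)\le d_1-c/10$ for every $K$ and $x$. ∎

### A.6 Proof of Theorem 7

Split the items into $n$ equal blocks. Let $\Omega(p)=\frac12\|p\|_2^2$ if $p$ is constant on every block, and $\Omega(p)=\infty$ otherwise. The block masses of $p(x)$ are then the sparsemax of the block sums of $x$.

Choose a block $B$ uniformly. In every other block, give one uniformly chosen item the score $-1$. All remaining scores are $0$. Then $p(x)$ is supported on $B$.

Run the sampler with the same seed on the all-zero input. That run is independent of $x$. Each of the at most $m$ items returned by its calls has score $-1$ in $x$ with probability at most $n/K$. If none does, the run on $x$ is identical. So the output on $x$ lies in $B$ with probability at most $1/n+mn/K$. ∎
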